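\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\trans}{^\top}

\title{Limiting spectral distribution of Spearman's rank correlation matrices
with dependent observations or unbounded population spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the spectrum of Spearman's rank correlation matrix when the
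dimension $p$ is proportional to the sample size $n$. For independent
observations from a Gaussian copula whose correlation matrix has bounded norm,
Wu and Wang obtained the generalized Mar\v{c}enko--Pastur law. We allow
arbitrary correlation among all $np$ entries of the data matrix. If their joint
correlation matrix has norm $o(\sqrt n)$, up to a part of negligible trace, the
spectrum is described by a pair of deterministic matrix equations. No
stationarity, separability or decay of correlations is assumed, and
$o(\sqrt n)$ cannot be relaxed to $O(\sqrt n)$. For independent observations,
we replace the bounded norm assumption by an explicit condition that is
necessary and sufficient.
\end{abstract}

\section{Introduction}

Many procedures of high dimensional statistics start from the eigenvalues of a
correlation matrix. When the data have heavy tails or unknown marginal
distributions, Spearman's rho is a common substitute for Pearson's correlation,
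and the Gaussian copula is the standard model in which it is analyzed
\cite{Liu,XueZou}. Financial returns and spatio-temporal records are typical
examples. Such data are often correlated in time as well as across features,
and their correlation matrices often have very large eigenvalues.

In random matrix theory, Bai and Zhou \cite{BaiZhou} found the limiting spectral
distribution (LSD) of Spearman's matrix for independent features. Central limit
theorems in that setting are given in \cite{Bao,ChenWang}, and ties are treated
in \cite{DFH}. Wu and Wang \cite{WuWang} allowed correlated features. For
independent and identically distributed (i.i.d.) $N(0,\Sigma)$ observations with
$\|\Sigma\|$ bounded, they showed that the LSD is the generalized
Mar\v{c}enko--Pastur law associated with $(6/\pi)\arcsin(\Sigma/2)$. Recently,
Bouchaud, Bousseyroux, Espana and Smerlak \cite{BBES} found the LSD when the
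features are conditionally i.i.d.\ given a latent variable. These papers assume
independent observations. So do the general results based on concentration of
quadratic forms \cite{BaiZhou,Yaskov,FMPW}.

Matrices with neither independent rows nor independent columns have been studied
under other structural assumptions. These include linear processes with
simultaneously diagonalizable coefficients \cite{LAP}, stationary functions of
an i.i.d.\ field \cite{BMP}, and decay of cumulants \cite{EKS}. For Gaussian
entries, Bandeira, Boedihardjo and van Handel \cite{BBvH} need only norm bounds
on the covariance. Ranks are nonlinear functions of the data, so their theorem
does not apply to Spearman's matrix directly.

We improve the main theorem of \cite{WuWang} in two ways. First, we remove the
independence of the observations. Theorem \ref{thm1} gives a deterministic
equivalent of the spectrum, with an error bound, under a condition that involves
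only the eigenvalues of the joint correlation matrix of the data. Theorem
\ref{thm2} shows that the scale $\sqrt n$ in this condition is optimal. Second,
for i.i.d.\ observations, Theorem \ref{thm3} determines exactly the sequences
$\Sigma$ for which the conclusion of \cite{WuWang} holds.

As in \cite{WuWang}, we begin by replacing ranks with their population scores.
We then compare the scores with a Gaussian matrix by Stein kernel interpolation,
a standard device \cite{Chatterjee,NP}, and apply \cite{BBvH}. The main step is
Lemma \ref{lem-key}. It controls the fluctuation of the Stein kernel against all
pairs of bounded matrices at once, so that no leave-one-out argument is needed.
The necessity in Theorem \ref{thm3} comes from a determinant inequality and a
change of measure along a strong factor.

Section \ref{sec2} describes the model and Section \ref{sec3} introduces the
scores. The main results are in Section \ref{sec4} and are discussed in Section
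\ref{sec5}. The Appendix contains the proofs.

\section{Spearman's rank correlation matrix}\label{sec2}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_2$ for the Euclidean or
Frobenius norm, and $\preceq$ for the positive semidefinite order. The positive
part of a Hermitian matrix $A$ is $A_+$. The function $\arcsin$ and the function
$f$ below act on matrices entry by entry. Throughout, $p/n\to y\in(0,\infty)$.

Let $X=(x_{ij})_{n\times p}$ be the data matrix, with observations
$X_1,\ldots,X_n\in\mathbb R^p$ as its rows. Let $r_{ij}$ be the rank of $x_{ij}$
within column $j$. The standardized ranks and Spearman's matrix are
\[
R=\left(\sqrt{\frac{12}{n^2-1}}\Big(r_{ij}-\frac{n+1}2\Big)\right)_{n\times p},
\qquad \brho_n=\frac1nR\trans R .
\]
Our standing assumption is the following.

\medskip\noindent
\textbf{(G)} The $np$ variables $x_{ij}$ are jointly Gaussian with mean $0$ and
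variance $1$. Their $np\times np$ correlation matrix is
$\cC=(\cC_{ij,kl})$, where $\cC_{ij,kl}=\E x_{ij}x_{kl}$.
\medskip

A strictly increasing transformation of each feature leaves $R$ unchanged, so
the results cover Gaussian copula data with arbitrary continuous marginal
distributions for the features. Ties occur only between perfectly correlated
entries, and we break them by index. The case of i.i.d.\ $N(0,\Sigma)$
observations is $\cC=I_n\otimes\Sigma$.

\section{Scores of Spearman's correlation}\label{sec3}

Let $\Phi$ be the standard normal distribution function, and put
\[
f(x)=\sqrt3\,\{2\Phi(x)-1\},\qquad Y=f(X),\qquad W_n=\frac1nY\trans Y .
\]
The function $f$ is odd, $|f|\le\sqrt3$, and $f'$ and $f''$ are bounded. The
entries of $Y$ are centered. By the classical arcsine formula, their covariance
matrix is
\[
\cT=\frac6\pi\arcsin(\cC/2).
\]
We measure the contribution of the large eigenvalues of $\cC$ by
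\[
\delta_n(K)=\frac1{np}\tr(\cC-KI)_+,\qquad K\ge1 .
\]
This quantity lies in $[0,1]$ and vanishes for $K\ge\|\cC\|$.

For i.i.d.\ observations, $R$ is compared with $Y$ in \cite{WuWang} through the
Dvoretzky--Kiefer--Wolfowitz inequality. The next bound does not need
independence.

\begin{proposition}\label{prop1}
Under (G), there is an absolute constant $c$ such that for all $K\ge1$,
\[
\frac1{np}\E\|R-Y\|_2^2\le c\Big\{\frac Kn+\delta_n(K)\Big\}.
\]
\end{proposition}

\section{Limiting spectral distribution}\label{sec4}

Denote by $F^A$ the empirical distribution of the eigenvalues of a symmetric
matrix $A$, and by $L$ the L\'evy distance. The Stieltjes transform of a
distribution $F$ on $[0,\infty)$ is $s_F(z)=\int(x-z)^{-1}dF(x)$, for
$z\in\mathbb C\setminus[0,\infty)$.

The matrix $\cT$ defines linear maps
$\eta_1:\mathbb C^{p\times p}\to\mathbb C^{n\times n}$ and
$\eta_2:\mathbb C^{n\times n}\to\mathbb C^{p\times p}$ by
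\[
\eta_1(B)_{ik}=\frac1n\sum_{j,l}\cT_{ij,kl}B_{jl},\qquad
\eta_2(B)_{jl}=\frac1n\sum_{i,k}\cT_{ij,kl}B_{ik}.
\]
The deterministic equivalent is given by the associated matrix Dyson equation.
Its solvability is a consequence of \cite{HT,HRS}.

\begin{proposition}\label{prop2}
For $\Im w>0$, the system
\begin{equation}\label{dyson}
M_1=-\{wI_n+\eta_1(M_2)\}^{-1},\qquad M_2=-\{wI_p+\eta_2(M_1)\}^{-1}
\end{equation}
has a unique solution for which $\Im M_1$ and $\Im M_2$ are positive definite.
There is a unique probability distribution $F_n$ on $[0,\infty)$ with
$w\,s_{F_n}(w^2)=p^{-1}\tr M_2(w)$, and its mean is $1$.
\end{proposition}

\begin{theorem}[Dependent observations]\label{thm1}
Assume (G), and put
\[
\varepsilon_n=\inf_{K\ge1}\Big\{\frac K{\sqrt n}+\sqrt{\delta_n(K)}\Big\}.
\]
For every $z\in\mathbb C\setminus[0,\infty)$,
\begin{equation}\label{rate}
\E\,|s_{F^{\brho_n}}(z)-s_{F_n}(z)|\le c\,\varepsilon_n ,
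\end{equation}
where $c$ depends only on $z$ and on an upper bound for $p/n+n/p$. If
\begin{equation}\label{cond}
\delta_n(a\sqrt n)\to0\quad\text{for every }a>0,
\end{equation}
then $L(F^{\brho_n},F_n)\to0$ in probability. The convergence is almost sure if,
in addition, $\|\cC\|=o(n^2/\log n)$.
\end{theorem}

Both conditions hold if $\|\cC\|=o(\sqrt n)$. Since
$\delta_n(K)\le\tr\cC^2/(Knp)$, they also hold under the weaker assumption
\[
\frac1{np}\sum_{i,j}\sum_{k,l}\cC_{ij,kl}^2=o(\sqrt n).
\]
If $\|\cC\|$ is bounded, the error in \eqref{rate} is $O(n^{-1/2})$. The scale
$\sqrt n$ cannot be enlarged.

\begin{theorem}[Sharpness]\label{thm2}
There is a sequence of arrays satisfying (G), with $p=n\to\infty$ and
$\|\cC\|=O(\sqrt n)$, for which $L(F^{\brho_n},F_n)$ does not tend to zero in
probability.
\end{theorem}

Now let $\cC=I_n\otimes\Sigma$ and $T=(6/\pi)\arcsin(\Sigma/2)$. Write $F_{y,H}$
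for the generalized Mar\v{c}enko--Pastur law, whose Stieltjes transform $m$
satisfies
\begin{equation}\label{mp}
m=\int\frac{dH(x)}{x(1-y-yzm)-z}.
\end{equation}
Here $\eta_1(B)=n^{-1}\tr(TB)I_n$ and $\eta_2(B)=n^{-1}\tr(B)T$. Thus $M_1$ is
scalar, \eqref{dyson} reduces to \eqref{mp}, and $F_n=F_{p/n,F^T}$. Theorem
\ref{thm1} therefore contains \cite[Theorem 3]{WuWang}. In this case we can also
identify the exact condition on $\Sigma$. Define
\[
\Delta_n=\frac1{p^2}\sum_{j=1}^p\omega_j\,(\Sigma^2)_{jj},\qquad
\omega_j=\big[T(I+T)^{-1}\big]_{jj}\in(0,1).
\]

\begin{theorem}[Independent observations]\label{thm3}
Let $X_1,\ldots,X_n$ be i.i.d.\ $N(0,\Sigma)$ with $\Sigma_{jj}=1$, and suppose
that $F^T$ converges weakly to $H$. The following are equivalent:
\begin{enumerate}
\item[(i)] $F^{\brho_n}\to F_{y,H}$ almost surely;
\item[(ii)] $F^{\brho_n}\to F_{y,H}$ in probability;
\item[(iii)] $\Delta_n\to0$.
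\end{enumerate}
They hold whenever $\|\Sigma\|=o(p)$. If $H$ has no atom at $0$, they hold if
and only if $\|\Sigma\|=o(p)$.
\end{theorem}

The number $(\Sigma^2)_{jj}/p$ is the mean squared correlation of feature $j$
with all the features. The ridge leverage $\omega_j$ measures how much feature
$j$ contributes to the bulk of the spectrum. Condition (iii) says that, for most
features, at least one of these two numbers is small.

We close the section with two applications of Theorem \ref{thm1}.

\begin{example}[Stationary series]
Let $(X_i)$ be a stationary Gaussian series with standardized coordinates and
$\E X_{k+h}X_k\trans=(2\pi)^{-1}\int_{-\pi}^\pi e^{\mathrm ih\theta}S(\theta)\,d\theta$.
Then $\cC\preceq KI+\cC_K$, where $\cC_K\succeq0$ is the block Toeplitz matrix
with symbol $(S-KI)_+$. Hence
\[
\delta_n(K)\le\frac1{2\pi p}\int_{-\pi}^\pi\tr\{S(\theta)-KI\}_+\,d\theta .
\]
So \eqref{cond} holds if $\|S(\theta)\|$ is dominated by one integrable function
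for all $p$. This includes vector ARMA models with uniformly bounded spectral
density, whose coefficients need not commute. It also includes long memory models
with $\|S(\theta)\|\le c|\theta|^{-2d}$, for every $d<1/2$.
\end{example}

\begin{example}[Separable correlation]\label{ex2}
Let $\cC=A\otimes\Sigma$ for correlation matrices $A$ and $\Sigma$ with
$\|A\|\|\Sigma\|=o(\sqrt n)$. Write
$(6/\pi)\arcsin(x/2)=\sum_k\gamma_kx^k$, and let $\circ k$ denote entrywise
powers. Theorem \ref{thm1} applies, and \eqref{dyson} becomes
\[
-M_1^{-1}=wI+\sum_k\gamma_k\frac{\tr(\Sigma^{\circ k}M_2)}nA^{\circ k},\qquad
-M_2^{-1}=wI+\sum_k\gamma_k\frac{\tr(A^{\circ k}M_1)}n\Sigma^{\circ k}.
\]
\end{example}

\section{Discussions}\label{sec5}

In the setting of \cite{WuWang}, the LSD of Spearman's matrix is that of a sample
covariance matrix with $\Sigma$ replaced by $T$. Our results show how far this
analogy extends.

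For i.i.d.\ Gaussian observations, the sample covariance matrix obeys the
Mar\v{c}enko--Pastur equation with no condition on $\|\Sigma\|$
\cite{Silverstein}. Spearman's matrix requires $\Delta_n\to0$. For example, the
equation fails for $\Sigma=(1-r)I+r\mathbf 1\mathbf 1\trans$ with fixed $0<r<1$,
in agreement with the limit computed for this model in \cite{BBES}. On the other
hand, $\Sigma=\diag(\mathbf 1_{p/2}\mathbf 1_{p/2}\trans,I_{p/2})$ has norm $p/2$
and $\Delta_n=O(1/p)$, so the equation holds. Thus the order of $\|\Sigma\|$
alone does not decide the question.

For dependent observations satisfying \eqref{cond}, the analogy persists if the
arcsine is applied to the whole matrix $\cC$. Example \ref{ex2} shows that this
differs from transforming $A$ and $\Sigma$ separately, because a separable $\cC$
generally gives a non-separable $\cT$.

Theorem \ref{thm2} gives sharpness over the class of all arrays. Condition
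\eqref{cond} is not necessary for each individual array, as Theorem \ref{thm3}
shows. We do not have an exact criterion for general $\cC$, and we do not treat
non-Gaussian copulas.

\section{Appendix}

Greek indices $\alpha,\beta$ run over pairs $(i,j)$. Put
$E_{(i,j)}=e_ie_{n+j}\trans+e_{n+j}e_i\trans$, where $(e_k)$ is the standard
basis of $\mathbb R^{n+p}$. Let $P_0$ be the projection onto the last $p$
coordinates. Fix $w$ with $\Im w>0$. For a real $n\times p$ matrix $U$, set
\[
\cH(U)=\frac1{\sqrt n}\sum_\alpha U_\alpha E_\alpha,\qquad
\psi(U)=\frac1p\tr\big[P_0\{\cH(U)-w\}^{-1}\big]=w\,s_{F^{U\trans U/n}}(w^2).
\]
The resolvent identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{lip}
|\psi(U)-\psi(V)|\le\frac{\sqrt2}{(\Im w)^2}\frac{\|U-V\|_2}{\sqrt{np}}.
\end{equation}
The first two lemmas record known results.

\begin{lemma}[See \cite{NP,Pisier,Vershynin}]\label{lem-gauss}
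Let $X,\tilde X$ be independent $N(0,\cC)$ vectors, where $\cC$ is any covariance
matrix. In (a) and (b), the functions are $C^1$ with bounded derivatives.
\begin{enumerate}
\item[(a)] $\cov\{g(X),h(X)\}=\int_0^1
\E\{\nabla g(uX+\sqrt{1-u^2}\tilde X)\trans\,\cC\,\nabla h(X)\}\,du$.
\item[(b)] (Maurey--Pisier) If $g$ takes values in a finite dimensional space
with a seminorm $\|\cdot\|_*$, then
$\E\|g(X)-\E g(X)\|_*\le\frac\pi2
\E\|\sum_\alpha\tilde X_\alpha\partial_\alpha g(X)\|_*$.
\item[(c)] If $g$ is real and $1$-Lipschitz, then $\var g(X)\le\|\cC\|$ and
$\Pr\{|g(X)-\E g(X)|>s\}\le2e^{-s^2/(2\|\cC\|)}$.
\item[(d)] (Sudakov--Fernique) If two continuous centered Gaussian processes on a
compact set satisfy $\E(A_s-A_{s'})^2\le\E(B_s-B_{s'})^2$ for all $s,s'$, then
$\E\sup A_s\le\E\sup B_s$.
\end{enumerate}
\end{lemma}

Let $U$ be a centered real random $n\times p$ matrix with finite variances. Write
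$U=\sum_k\xi_kA_k$ with finitely many orthonormal random variables $\xi_k$ and
deterministic matrices $A_k$. Its free model is
$\cH_{\rm free}(U)=\sum_k\cH(A_k)\otimes s_k$, where the $s_k$ are free standard
semicircular elements with respect to a trace $\tau$. Put
$M_U=(\mathrm{id}\otimes\tau)\{\cH_{\rm free}(U)-w\}^{-1}$.

\begin{lemma}\label{lem-free}
\begin{enumerate}
\item[(a)] (\cite{HT,HRS}) $M_U$ is the unique solution with positive definite
imaginary part of
\[
-M^{-1}=wI+\E\{\cH(U)M\cH(U)\}.
\]
\item[(b)] (\cite[Theorem 2.8]{BBvH}) Let $Z$ be a centered Gaussian matrix with
the same covariance as $U$. Let $\sigma^2=\|\E\cH(U)^2\|$, and let $v^2$ be the
norm of the covariance matrix of the entries of $\cH(U)$. Then
\[
\|\E\{\cH(Z)-w\}^{-1}-M_U\|\le\sigma^2v^2(\Im w)^{-5}.
\]
\end{enumerate}
\end{lemma}

For a real array $D=(D_{\alpha\beta})$, define the seminorm
\[
\|D\|_*=\sup_{\|A\|\le1,\ \|B\|\le1}
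\Big|\sum_{\alpha,\beta}D_{\alpha\beta}\tr(AE_\alpha BE_\beta)\Big|,
\]
where $A$ and $B$ are complex matrices of order $n+p$. By cyclicity of the trace,
$\|D\trans\|_*=\|D\|_*$.

\begin{lemma}\label{lem-key}
Let $(X_\alpha)\sim N(0,\cC)$, where $\cC$ is any covariance matrix. Let
$g_\alpha,h_\alpha$ be $C^1$ functions that are bounded, together with their
derivatives, by $c_0$. Put
$\Gamma_{\alpha\beta}=\cC_{\alpha\beta}\,g_\alpha(X_\alpha)h_\beta(X_\beta)$. Then
\[
\E\|\Gamma-\E\Gamma\|_*\le16\pi c_0^2(\sqrt n+\sqrt p)\,\|\cC\|^{1/2}\|\cC\|_2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-key}]
We first show that, for deterministic $D$ and $\tilde X\sim N(0,\cC)$,
\begin{equation}\label{chevet}
\E\big\|(\tilde X_\alpha D_{\alpha\beta})_{\alpha,\beta}\big\|_*
\le16(\sqrt n+\sqrt p)\|\cC\|^{1/2}\|D\|_2 .
\end{equation}
The comparison we use is of the kind behind Chevet's inequality \cite{Vershynin}
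and the vector contraction inequality \cite{Maurer}.

The matrices $D^\alpha=\sum_\beta D_{\alpha\beta}E_\beta$ are symmetric and satisfy
$\sum_\alpha\|D^\alpha\|_2^2=2\|D\|_2^2$. We have
\[
\sum_{\alpha,\beta}\tilde X_\alpha D_{\alpha\beta}\tr(AE_\alpha BE_\beta)
=\sum_{i,j}\tilde X_{ij}\big\{(BD^{ij}A)_{i,n+j}+(BD^{ij}A)_{n+j,i}\big\}.
\]
All rows and columns of $A$ and $B$ have length at most $1$. Splitting them into
real and imaginary parts, we see that the seminorm in \eqref{chevet} is at most
$8\sup G(u,v)$, where
\[
G(u,v)=\sum_{i,j}\tilde X_{ij}\,u_i\trans D^{ij}v_j
\]
and $u_1,\ldots,u_n,v_1,\ldots,v_p$ range over the unit ball of
$\mathbb R^{n+p}$. The increments satisfy
\begin{align*}
\E\{G(u,v)-G(\bar u,\bar v)\}^2
&\le\|\cC\|\sum_{i,j}(u_i\trans D^{ij}v_j-\bar u_i\trans D^{ij}\bar v_j)^2\\
&\le2\|\cC\|\sum_{i,j}\big\{\|D^{ij}(u_i-\bar u_i)\|_2^2
+\|D^{ij}(v_j-\bar v_j)\|_2^2\big\}.
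\end{align*}
The last expression is the variance of the increment of the process
\[
(2\|\cC\|)^{1/2}\sum_{i,j}(u_i\trans D^{ij}\zeta_{ij}+v_j\trans D^{ij}\zeta'_{ij}),
\]
where the $\zeta_{ij},\zeta'_{ij}$ are independent $N(0,I_{n+p})$ vectors. By
Lemma \ref{lem-gauss}(d) and the Cauchy--Schwarz inequality,
\begin{align*}
\E\sup G&\le(2\|\cC\|)^{1/2}\Big\{\sum_i\Big(\sum_j\|D^{ij}\|_2^2\Big)^{1/2}
+\sum_j\Big(\sum_i\|D^{ij}\|_2^2\Big)^{1/2}\Big\}\\
&\le2(\sqrt n+\sqrt p)\|\cC\|^{1/2}\|D\|_2 .
\end{align*}
This proves \eqref{chevet}.

The derivative of $\Gamma_{\alpha\beta}$ in the direction $\tilde X$ is
\[
\tilde X_\alpha\,\cC_{\alpha\beta}g_\alpha'(X_\alpha)h_\beta(X_\beta)
+\tilde X_\beta\,\cC_{\alpha\beta}g_\alpha(X_\alpha)h_\beta'(X_\beta).
\]
Given $X$, the first array and the transpose of the second have the form in
\eqref{chevet}, with $\|D\|_2\le c_0^2\|\cC\|_2$. Lemma \ref{lem-gauss}(b) now
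gives the result.
\end{proof}

\begin{lemma}\label{lem-det}
Let $Y_1,\ldots,Y_n$ be i.i.d.\ bounded vectors in $\mathbb R^p$, and let
$W=n^{-1}\sum_iY_iY_i\trans$. Let $v_i=v(Y_i)$, where $v>0$ is measurable and
$\log v_1$ is bounded. Put $T_v=\E v_1Y_1Y_1\trans$. For $t>0$,
\[
\E\log\det(tI+W)\le\log\det(tI+T_v)+n\E(v_1-1-\log v_1)+\log(e\sqrt n).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-det}]
If a $k\times k$ matrix has i.i.d.\ columns with second moment matrix $S$, then
expanding over permutations shows that its squared determinant has mean
$k!\det S$. By the Cauchy--Binet formula, the Gram determinant of
$\sqrt{v_1}Y_1,\ldots,\sqrt{v_k}Y_k$ therefore has mean $k!\,\mathsf e_k(T_v)$.
Here $\mathsf e_k$ is the $k$th elementary symmetric function of the eigenvalues.
Expanding $\det(tI+W)$ in Gram determinants gives
\begin{align*}
\E\Big\{\det(tI+W)\prod_iv_i\Big\}
&=\frac{n!}{n^n}\sum_{k=0}^{\min(n,p)}t^{p-k}\mathsf e_k(T_v)
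\frac{(n\E v_1)^{n-k}}{(n-k)!}\\
&\le\frac{n!}{n^n}\,e^{n\E v_1}\det(tI+T_v).
\end{align*}
Now use Jensen's inequality and $n!\le e\sqrt n(n/e)^n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
Let $R^\circ=(1-n^{-2})^{1/2}R$, so that $\|R-R^\circ\|_2^2\le np/n^4$. Let
$\hat F_j$ be the empirical distribution function of
$\Phi(x_{1j}),\ldots,\Phi(x_{nj})$. The usual formula for the Cram\'er--von Mises
statistic, which is a deterministic identity, reads
\[
n\int_0^1\{\hat F_j(u)-u\}^2du
=\frac1{12n}+\sum_i\Big\{\Phi(x_{ij})-\frac{r_{ij}-1/2}n\Big\}^2 .
\]
Hence $\E\|R^\circ-Y\|_2^2\le12n\sum_j\int_0^1\var\hat F_j(u)\,du$.

By the Hermite expansion, the covariance of the indicators of
$\{\Phi(x_\alpha)\le u\}$ and $\{\Phi(x_\beta)\le u\}$ is
$\sum_{l\ge1}c_l^2\cC_{\alpha\beta}^l$, with $\sum_lc_l^2\le1$. Since
$\sum_{i,k}\cC_{ij,kj}\ge0$, this yields
\[
\var\hat F_j(u)\le\frac1{n^2}\sum_{i,k}(\cC_{ij,kj}+\cC_{ij,kj}^2).
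\]
Write $\cC=\cC'+\cC''$ with $\cC''=(\cC-KI)_+$. Both parts are positive
semidefinite with diagonal entries at most $1$, and $\|\cC'\|\le K$. Therefore
\[
\sum_{i,k}\cC'_{ij,kj}\le nK,\qquad\sum_\beta(\cC'_{\alpha\beta})^2\le K,\qquad
(\cC''_{\alpha\beta})^2\le|\cC''_{\alpha\beta}|
\le\tfrac12(\cC''_{\alpha\alpha}+\cC''_{\beta\beta}).
\]
It follows that
$\sum_j\sum_{i,k}(\cC_{ij,kj}+\cC_{ij,kj}^2)\le3npK+3n\tr\cC''$. Thus
$\E\|R^\circ-Y\|_2^2\le36np\{K/n+\delta_n(K)\}$, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Apply Lemma \ref{lem-free}(a) with $U=Y$. The matrix $J=\diag(I_n,-I_p)$
anticommutes with $\cH(Y)$, so $JM_YJ$ solves the same equation as $M_Y$. By
uniqueness, $M_Y$ is block diagonal. For $M=\diag(M_1,M_2)$, that equation is
exactly \eqref{dyson}, which gives existence and uniqueness.

Let $\mathsf Y=n^{-1/2}\sum_kA_k\otimes s_k$. Block inversion gives
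$M_2=w(\mathrm{id}\otimes\tau)(\mathsf Y^*\mathsf Y-w^2)^{-1}$. So $F_n$ is the
spectral distribution of $\mathsf Y^*\mathsf Y$, whose mean is
$\E\|Y\|_2^2/(np)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Choose $w$ with $w^2=z$ and $\Im w>0$. Constants $c$ depend only on $z$ and the
bound for $p/n+n/p$. Since the Stieltjes transforms at $z$ are bounded, it
suffices to prove \eqref{rate} with $K/\sqrt n+\sqrt{\delta_n(K)}$ in place of
$\varepsilon_n$, for $1\le K\le\sqrt n$.

\emph{Step 1: truncation.} Realize $X=X'+X''$ with independent centered Gaussian
summands, whose covariances are the matrices $\cC'$ and $\cC''$ from the proof of
Proposition \ref{prop1}. Then $\|\cC'\|\le K$ and $\|\cC'\|_2^2\le Knp$. The
matrix $Y'=f(X')$ is centered because $f$ is odd, and
\begin{equation}\label{trunc}
\E\|Y-Y'\|_2^2\le c\,np\,\delta_n(K).
\end{equation}
By \eqref{lip} and Lemma \ref{lem-gauss}(c),
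$\E|\psi(Y')-\E\psi(Y')|^2\le cK/(np)$. Combining this with \eqref{lip},
\eqref{trunc} and Proposition \ref{prop1}, we get
\begin{equation}\label{s1}
\E|\psi(R)-\E\psi(Y')|\le c\big\{\sqrt{K/n}+\sqrt{\delta_n(K)}\big\}.
\end{equation}

\emph{Step 2: Gaussian replacement.} Let $\tilde X'$ be an independent copy of
$X'$, and put
\[
g_\alpha(x)=\int_0^1\E f'\big(ux+\sqrt{1-u^2}\,\tilde X'_\alpha\big)du,\qquad
\Gamma_{\alpha\beta}=\cC'_{\alpha\beta}\,g_\alpha(X'_\alpha)f'(X'_\beta).
\]
By Lemma \ref{lem-gauss}(a), every smooth function $h$ satisfies
\begin{equation}\label{stein}
\E\{Y'_\alpha h(Y')\}=\sum_\beta\E\{\Gamma_{\alpha\beta}\,\partial_\beta h(Y')\}.
\end{equation}
In particular, $\E\Gamma$ is the covariance matrix of $Y'$. The functions
$g_\alpha$ and $g_\alpha'$ are bounded by $\sup|f'|$ and $\sup|f''|$. Lemma
\ref{lem-key} therefore gives $\E\|\Gamma-\E\Gamma\|_*\le cKn^{3/2}$.

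Let $Z$ be a centered Gaussian matrix with the covariance of $Y'$, independent of
$X'$. Set $U_s=\sqrt s\,Y'+\sqrt{1-s}\,Z$. Using \eqref{stein} for $Y'$ and
Gaussian integration by parts for $Z$, we find for $0<s<1$ that
\[
\frac d{ds}\E\psi(U_s)=\frac12\E\sum_{\alpha,\beta}
(\Gamma-\E\Gamma)_{\alpha\beta}\,\partial_\alpha\partial_\beta\psi(U_s).
\]
With $G=\{\cH(U_s)-w\}^{-1}$, the second derivatives are
\[
\partial_\alpha\partial_\beta\psi(U_s)=\frac1{np}
\big\{\tr(GP_0G\,E_\alpha\,G\,E_\beta)+\tr(G\,E_\alpha\,GP_0G\,E_\beta)\big\}.
\]
The matrix $G$ depends on $X'$, but $\|G\|\le1/\Im w$ and $\|\cdot\|_*$ is a
supremum over all matrices of norm at most $1$. Hence
\begin{equation}\label{s2}
|\E\psi(Y')-\E\psi(Z)|\le\frac{\E\|\Gamma-\E\Gamma\|_*}{np(\Im w)^3}
\le\frac{cK}{\sqrt n}.
\end{equation}

\emph{Step 3: the deterministic equivalent.} Lemma \ref{lem-gauss}(c), applied to
linear combinations of the entries of $Y'$, shows that their covariance matrix
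has norm at most $cK$. So for $U=Y'$ we have $\sigma^2\le cK$ and $v^2\le cK/n$
in Lemma \ref{lem-free}(b), and
\begin{equation}\label{s3}
|\E\psi(Z)-p^{-1}\tr P_0M_{Y'}|\le cK^2/n\le cK/\sqrt n .
\end{equation}
Expand $Y$ and $Y'$ in one orthonormal family $(\xi_k)$. Their free models then
satisfy
\[
(\tr\otimes\tau)\big[\{\cH_{\rm free}(Y)-\cH_{\rm free}(Y')\}^2\big]
=\frac2n\E\|Y-Y'\|_2^2 .
\]
The proof of \eqref{lip} applies equally to the trace $\tr\otimes\tau$. With
\eqref{trunc}, it gives
\begin{equation}\label{s4}
|p^{-1}\tr P_0M_{Y'}-w\,s_{F_n}(z)|\le c\sqrt{\delta_n(K)}.
\end{equation}
Adding \eqref{s1}, \eqref{s2}, \eqref{s3} and \eqref{s4} proves \eqref{rate}.

\emph{Step 4: convergence.} Condition \eqref{cond} implies $\varepsilon_n\to0$.
The distributions $F^{\brho_n}$ and $F_n$ have mean $1$, so they form a tight
family. Applying \eqref{rate} on a countable dense set of $z$ gives
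$L(F^{\brho_n},F_n)\to0$ in probability.

For the almost sure statement, note that $\|R^\circ-Y\|_2$ is the distance
between a fixed matrix and the matrix obtained by sorting each column of $f(X)$.
Sorting is $1$-Lipschitz. Hence both $\|R^\circ-Y\|_2/\sqrt{np}$ and $\psi(Y)$ are
$c/\sqrt{np}$-Lipschitz functions of $X$. If $\|\cC\|=o(n^2/\log n)$, Lemma
\ref{lem-gauss}(c) and the Borel--Cantelli lemma show that each differs from its
mean by $o(1)$ almost surely. These means are $o(1)$ and $w\,s_{F_n}(z)+o(1)$,
respectively. By \eqref{lip}, $\psi(R)-w\,s_{F_n}(z)\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Fix an integer $\ell$, to be chosen below. Let $n=p=\ell b^2$ with $b\to\infty$.
Split $\{1,\ldots,n\}$ into $b$ groups of size $\ell b$, and let $[i]$ denote the
group of $i$. With independent standard normal variables $\xi_{i,[j]}$ and
$\zeta_{[i],j}$, set
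\[
x_{ij}=(\xi_{i,[j]}+\zeta_{[i],j})/\sqrt2 .
\]
Let $J_{ik}=1$ if $[i]=[k]$ and $J_{ik}=0$ otherwise. Then
$\cC=(I\otimes J+J\otimes I)/2$, so $\|\cC\|=\ell b=\sqrt{\ell n}$. Moreover,
\[
\cT=a(I\otimes J+J\otimes I)+(1-2a)I,\qquad a=\frac6\pi\arcsin\frac14<\frac12 .
\]

Take $w=\mathrm i$. Since $\eta_1=\eta_2$, Proposition \ref{prop2} and its proof
give $M_1=M_2=\mathrm iB$ with $B$ positive definite. Put
$s=s_{F_n}(-1)=\tr B/n$. By \eqref{dyson},
\[
B^{-1}=I+\eta_1(B)\succeq\{1+(1-2a)s\}I .
\]
Thus $s+(1-2a)s^2\le1$. It follows that $s_{F_n}(-1)\le1-3\kappa$ for a constant
$\kappa>0$ that does not depend on $\ell$ or $b$.

On the other hand, finite sums of products are dense in the $L^2$ space of a
product measure. So there are an integer $d$ and functions $g_k,h_k$ such that,
for independent standard normal $\xi$ and $\zeta$,
\[
\E\Big\{f\Big(\frac{\xi+\zeta}{\sqrt2}\Big)
-\sum_{k=1}^dg_k(\xi)h_k(\zeta)\Big\}^2\le\kappa .
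\]
Use this approximation in every entry of $Y$, and call the result $\bar Y$. Each
of its $b^2$ blocks has rank at most $d$. Hence
$\operatorname{rank}\bar Y\le dn/\ell$, while $\E\|Y-\bar Y\|_2^2\le\kappa n^2$. By
the Eckart--Young theorem,
\[
1-\E s_{F^{W_n}}(-1)\le\E\int\min(1,x)\,dF^{W_n}(x)\le d/\ell+\kappa .
\]
Choose $\ell\ge d/\kappa$. Proposition \ref{prop1} with $K=\|\cC\|$ and
\eqref{lip} then give $\liminf\E s_{F^{\brho_n}}(-1)\ge1-2\kappa$. Since
$1/(1+x)$ is bounded and Lipschitz on $[0,\infty)$, the distance
$L(F^{\brho_n},F_n)$ cannot tend to zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
By \cite[Theorem 2]{WuWang}, $L(F^{\brho_n},F^{W_n})\to0$ almost surely for any
i.i.d.\ continuous observations. So we work with $W_n$. The rows $Y_i=f(X_i)$ have
covariance $T$ and satisfy $\|Y_i\|_2^2\le3p$. Let $Q_K$ be the spectral
projection of $T$ onto $(K,\infty)$. Since $\tr T=p$, its rank is at most $p/K$.
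Also,
\begin{equation}\label{lev}
\frac{T(I-Q_K)}{1+K}\preceq T(I+T)^{-1}\preceq T(I-Q_K)+Q_K .
\end{equation}
Clearly (i) implies (ii).

\emph{(iii) implies (i).} Let $S=\{j:(\Sigma^2)_{jj}\le p\sqrt{\Delta_n}\}$, and
let $P$ be the projection onto these coordinates. Then
\[
\|P\Sigma P\|^2\le\sum_{j\in S}(\Sigma^2)_{jj}\le p^2\sqrt{\Delta_n},\qquad
\sum_{j\notin S}\omega_j\le p\sqrt{\Delta_n}.
\]
Take $K=\Delta_n^{-1/4}$ and write
\[
Y=YP+YQ_K(I-P)+Y(I-Q_K)(I-P).
\]
The second term has rank $o(p)$. By \eqref{lev}, the third has expected squared
Frobenius norm at most $np(1+K)\sqrt{\Delta_n}=o(np)$. The rank and Frobenius
perturbation inequalities \cite[Theorem A.44 and Corollary A.42]{BS} give
$L(F^{W_n},F^{PW_nP})\to0$ in probability. The same decomposition of $T^{1/2}$
gives $F^{PTP}\to H$.

By Lemma \ref{lem-gauss}(c), $\|PTP\|\le c\|P\Sigma P\|=o(p)$, and for
$\|B\|\le1$,
\[
\var(Y_1\trans PBPY_1)\le cp\|P\Sigma P\|=o(p^2).
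\]
Thus $\tr(PTP)^2=o(p^2)$, and bounded quadratic forms in $PY_1$ are within $o(p)$
of their means in probability. Under these two conditions,
\cite[Lemma 3.4]{Yaskov} states that $PW_nP$ has the same LSD as the sample
covariance matrix of $n$ independent $N(0,PTP)$ vectors. That LSD is $F_{y,H}$ by
\cite{Silverstein}, which needs only $F^{PTP}\to H$. So $F^{W_n}\to F_{y,H}$ in
probability. Since $\|\cC\|\le p$, the concentration of $\psi(Y)$ in Step 4 above
makes the convergence almost sure.

\emph{(ii) forces a quadratic form to concentrate.} For isotropic vectors, a
statement of this kind is \cite[Lemma 3.2]{Yaskov}. Fix $t>0$ and define
\[
\mathcal I_t(y,H)=\min_{0<u\le1}
\Big\{\int\log(t+ux)\,dH(x)+\frac{u-1-\log u}y\Big\}.
\]
The objective is strictly convex in $\log u$. Its minimizer solves
\[
\frac1u=1+y\int\frac x{t+ux}\,dH(x)
\]
and lies in $[t/(t+y),1]$, because $H$ has mean at most $1$. We recall the
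Shannon transform formula \cite{TV}
\[
\mathcal I_t(y,H)=\int\log(t+x)\,dF_{y,H}(x).
\]
Indeed, by \eqref{mp} the minimizer is $u=1-y+ytm(-t)$. So both sides have
derivative $m(-t)$ in $t$, and both equal $\log t+o(1)$ as $t\to\infty$.

The means of $F^T$ and $F^{W_n}$ are at most $3$, so the logarithms are uniformly
integrable. Hence (ii) implies
\begin{equation}\label{gap}
p^{-1}\E\log\det(tI+W_n)-\mathcal I_t(p/n,F^T)\to0 .
\end{equation}
Now let $u$ be the minimizer for $(p/n,F^T)$, and put
\[
\Pi=t(tI+uT)^{-1},\qquad q=\frac{Y_1\trans\Pi Y_1}{nt}\in\Big[0,\frac{3p}{nt}\Big].
\]
Then $1+\E q=1/u$. Apply Lemma \ref{lem-det} with $v_1=1/(1+q)$. By concavity of
$\log\det$,
\[
\log\det(tI+T_v)\le\log\det(tI+uT)+n\E\{(v_1-u)q\}.
\]
Also $\E\{(v_1-u)q+v_1-1\}=u-1$. Therefore
\[
\E\log\det(tI+W_n)\le p\,\mathcal I_t(p/n,F^T)
-n\{\log(1+\E q)-\E\log(1+q)\}+\log(e\sqrt n).
\]
The Jensen gap in braces is at least $\var(q)/[2\{1+3p/(nt)\}^2]$. With
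\eqref{gap} and the bounds on $u$, we obtain for every fixed $t$
\begin{equation}\label{conc}
\var(Y_1\trans\Pi Y_1/p)\to0,\qquad t(tI+T)^{-1}\preceq\Pi\preceq I,\qquad
\|\Pi T\|\le t+p/n .
\end{equation}

\emph{(ii) implies (iii).} Suppose that $\Delta_n\ge d>0$ along a subsequence. Let
$(\mu_k,\phi_k)$ be orthonormal eigenpairs of $\Sigma$. Then
\[
\Delta_n=\sum_k\frac{\mu_k}p\cdot\frac1p\sum_j\omega_j\mu_k\phi_{kj}^2,\qquad
\sum_k\frac{\mu_k}p=1 .
\]
So some $b=\sqrt{\mu_k}\,\phi_k$ satisfies $\sum_j\omega_jb_j^2\ge dp$. Note that
$|b_j|\le1$. Passing to a further subsequence, we may assume that the empirical
distribution of $|b_1|,\ldots,|b_p|$ converges to a law $\nu$.

Fix $\lambda>1$ and put $Y^\lambda=f(X_1+\lambda b)$. The law of $X_1+\lambda b$
has density $\exp(\lambda\phi_k\trans x/\sqrt{\mu_k}-\lambda^2/2)$ with respect to
that of $X_1$. This density has $L^2$ norm $e^{\lambda^2/2}$. By the
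Cauchy--Schwarz inequality and \eqref{conc},
\begin{equation}\label{lower}
\frac1p\E\|\Pi^{1/2}Y^\lambda\|_2^2=\frac1p\tr(\Pi T)+o(1)
\ge\int\frac{tx}{t+x}\,dH(x)+o(1).
\end{equation}

We now bound the same quantity from above, using that the shift saturates the
coordinates with non-negligible $b_j$. Redefine $S=\{j:|b_j|\le\lambda^{-2}\}$,
with coordinate projection $P$. Then $\sum_{j\notin S}\omega_j\ge p(d-\lambda^{-4})$.
Define the remainder $\varrho$ by
\[
Y^\lambda=PY_1+\chi+\varrho,\qquad\chi=\sqrt3\,(I-P)\operatorname{sign}(b).
\]
For $j\in S$ we have $|\varrho_j|\le\sup|f'|/\lambda$. For $|b_j|>\lambda^{-1/2}$
we have $\E\varrho_j^2\le\E\{\sqrt3-f(x_{11}+\sqrt\lambda)\}^2$. The remaining
coordinates satisfy $\varrho_j^2\le12$, and their limiting proportion is at most
$\nu((0,\lambda^{-1/2}])$. Consequently
\[
\epsilon(\lambda):=\limsup_n p^{-1}\E\|\varrho\|_2^2\to0
\quad\text{as }\lambda\to\infty .
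\]

Fix $K>1$. Let $V$ be the span of $\chi$ and the range of $PQ_K$, so that
$\dim V\le p/K+1$. Let $P_1$ be the orthogonal projection onto $\Pi^{1/2}V$. Since
$PQ_KY_1+\chi\in V$ and $\Pi\preceq I$,
\begin{equation}\label{split}
\|\Pi^{1/2}Y^\lambda\|_2^2\le\|P_1\Pi^{1/2}Y^\lambda\|_2^2
+\|P(I-Q_K)Y_1+\varrho\|_2^2 .
\end{equation}
The variable $\|P_1\Pi^{1/2}Y_1\|_2^2/p$ is at most $3$, and its mean is at most
$\|\Pi T\|\dim V/p$. Changing measure again,
\[
\limsup_n\frac1p\E\|P_1\Pi^{1/2}Y^\lambda\|_2^2
\le e^{\lambda^2/2}\sqrt{3(t+y)/K}.
\]
Put $h=\int x\,dH(x)\le1$. Then $\limsup p^{-1}\tr T(I-Q_K)\le h$, and \eqref{lev}
gives
\[
\frac1p\E\|P(I-Q_K)Y_1\|_2^2
\le\frac1p\tr T(I-Q_K)-\frac1p\sum_{j\notin S}\omega_j+\frac1K
\le h-d+\lambda^{-4}+\frac1K+o(1).
\]
The left side is also at most $1$, which bounds the cross term with $\varrho$ in
\eqref{split}. Combining these estimates with \eqref{lower}, we get
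\[
\int\frac{tx}{t+x}\,dH(x)\le e^{\lambda^2/2}\sqrt{\frac{3(t+y)}K}
+h-d+\lambda^{-4}+\frac1K+2\sqrt{\epsilon(\lambda)}+\epsilon(\lambda).
\]
Let $K\to\infty$, then $t\to\infty$, and then $\lambda\to\infty$. The result is
$h\le h-d$, a contradiction.

\emph{The last two assertions.} We have
$\Delta_n\le\tr\Sigma^2/p^2\le\|\Sigma\|/p$, so $\|\Sigma\|=o(p)$ implies (iii).
Conversely, for $a>0$ we have $\omega_j\ge a(Q_a)_{jj}/(1+a)$ and
$(\Sigma^2)_{jj}\le p$. Hence
\[
\|\Sigma\|^2/p^2\le\tr\Sigma^2/p^2\le(1+1/a)\Delta_n+F^T([0,a]).
\]
If (iii) holds and $H(\{0\})=0$, letting $n\to\infty$ and then $a\to0$ gives
$\|\Sigma\|=o(p)$.
\end{proof}

\end{document}
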